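# Value Iteration on Stochastic Games with Mean Payoff: Doubly Exponential Convergence, Undecidability, and a Stopping Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration (VI) is the standard numerical method for Markov decision processes (MDP) and turn-based stochastic games (SG). It is commonly expected to need at most exponentially many iterations. We show that this fails for classical, undamped VI with mean payoff. We construct SG with $n$ states on which VI converges, but the usual span criterion stops only after $2^{2^{\Omega(n)}}$ iterations. This happens for constant precision, although all memoryless strategies induce aperiodic chains with one recurrent class. We also prove a matching upper bound: on every SG with rational data, the iterates minus their linear growth approach a periodic sequence geometrically, on a doubly exponential time scale.

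A recent stopping criterion evaluates the greedy strategies of VI instead. We show that, for mean payoff, it need not terminate, and that its termination is undecidable already on MDP. Termination of the span criterion is undecidable on SG. Finally, we give an anytime stopping criterion for the same, unmodified iterates. It works on every SG and returns the exact value after at most exponentially many iterations.

**Index Terms.** Stochastic games, value iteration, mean payoff

## I. Introduction

**Stochastic games (SG)** describe a controller and an adversary who take turns in steering a finite probabilistic system. Markov decision processes (MDP) are the case of a single player. For systems that run indefinitely, the basic measure of performance is the *mean payoff*, or long-run average reward [3], [4]. We write $g$ for the vector of its optimal values.

**Value iteration (VI)** computes the optimal $k$-step rewards $x_k$ for $k=0,1,2,\dots$ The averages $x_k/k$ tend to $g$, but this alone does not tell a user when to stop. We study two *stopping criteria* that do.

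The first is the textbook *span criterion* [5], [2, Sec. 8.5], which stops when the entries of $x_{k+1}-x_k$ are nearly equal. It terminates on MDP whose strategies all induce aperiodic chains with one recurrent class.

The second is the *recommender criterion* of Křetínský, Meggendorfer and Weininger [1], designed for arbitrary SG. It fixes a strategy that is greedy for $x_k$ and solves the remaining MDP, which bounds $g$ from one side. According to [1], the bounds obtained for the two players always meet, after at most exponentially many iterations. This agrees with what is known about VI for reachability [6].

**Our contribution** is to determine how long VI takes on SG with mean payoff, and what can be read from its iterates. The worst case is doubly exponential. The reason is that two players can sustain an oscillation that no pair of memoryless strategies exhibits. This oscillation can carry out a computation, which in turn controls how fast the oscillation fades.

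All results concern finite turn-based games with rational data, and undamped VI started from zero. They can be summarized as follows:

- We give games with $n$ states on which VI converges but needs $2^{2^{\Omega(n)}}$ iterations to reach constant precision (Theorem 1). The games satisfy the assumptions of the textbook convergence theorem for MDP.
- We prove that on every SG, $x_k-kg$ is $\varepsilon$-close to its limit cycle after a doubly exponential multiple of $\log(1/\varepsilon)$ iterations (Theorem 2). For games of size polynomial in $n$, the worst case is therefore $2^{2^{\Theta(n)}}$.
- We show that the algorithms of [1] need not terminate for mean payoff (Example 1). Moreover, termination is undecidable for the recommender criterion on MDP and for the span criterion on SG (Theorem 3).
- We give a stopping criterion that terminates on every SG without changing the iteration. Its error is eventually $O(1/k)$, and it is zero after singly exponentially many iterations (Theorem 4).

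### A. Further Related Work

For *MDP*, Schweitzer and Federgruen described the periodic limit behaviour of VI [7] and proved that convergence, when it occurs, is geometric [8]. It is classical that periodicity can make greedy strategies suboptimal infinitely often, see [9], [10]. Example 1 is an instance of this phenomenon. Balaji et al. [11] proved that finding the action VI selects at a *given* horizon is EXPTIME-complete. As they do, we simulate signed arithmetic by monotone operations. Simulating machines by piecewise linear recurrences is standard [12].

For *SG*, it follows from Kohlberg's theorem [13] and the theory of nonexpansive maps [14] that $x_k-kg$ approaches a periodic sequence. Lemmens and Scheutzow [15] found the optimal bound on its period. These results give no bound on the time, and our upper bound makes their argument quantitative.

A doubly exponential lower bound for VI is known for *concurrent* reachability games [16], where good strategies need tiny probabilities. In our games every strategy is optimal, and we know of no earlier bound of this order for single-objective turn-based games. A related effect is that products of stochastic matrices may need exponentially many factors before they contract [17].

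Allamigeon et al. [18] use VI to solve games whose states all have the same value, and to find the states of maximal value. Their certificates are maxima of shifted iterates, an idea found in [19]. Our stopping criterion applies this idea to all value classes at once. Damped iteration for irreducible games is studied in [20].

Finally, other methods now approximate the values in polynomial time [21]. Our negative results concern VI and do not bear on the complexity of the games themselves.

## II. Preliminaries

Vectors are compared pointwise, $\|x\|$ is the maximum norm, and $\operatorname{sp}(x)=\max_s x(s)-\min_s x(s)$ is the *span*. A map $F$ is *nonexpansive* if $\|F(x)-F(y)\|\le\|x-y\|$ for all $x,y$.

### A. Stochastic Games and Mean Payoff

An SG $G$ has a set $S$ of $n$ states, each owned by Maximizer or Minimizer. A state $s$ has a rational reward $r(s)$ and finitely many actions. Each action $a$ has a rational distribution $\delta(s,a,\cdot)$ over successors. For $f\colon S\to\mathbb R$, put $f(s,a)=\sum_t\delta(s,a,t)f(t)$. The symbol $\operatorname{opt}$ means $\max$ at states of Maximizer and $\min$ otherwise. We write $\mathrm{poly}$ for a fixed polynomial in the bit size of $G$, which may differ between occurrences.

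The value $g(s)$ is the optimal expectation of $\liminf_k\frac1k\sum_{i<k}r(s_i)$ over plays from $s$. Both players have optimal strategies that are memoryless and deterministic [4], and *strategy* always refers to this class.

A pair of strategies $\pi=(\sigma,\tau)$ induces a Markov chain. Its recurrent classes are its bottom strongly connected components (BSCCs). Fixing only Maximizer's strategy $\sigma$, or only Minimizer's strategy $\tau$, leaves an MDP. The values of these MDP satisfy
$$V^\sigma\le g\le V^\tau. \tag{1}$$
They are computable by linear programming [2] and, like $g$, have polynomial bit size. Hence a strategy whose value is within $2^{-\mathrm{poly}}$ of $g$ is optimal.

### B. Value Iteration

VI computes $x_0=0$ and $x_{k+1}=T(x_k)$, where
$$T(x)(s)=r(s)+\operatorname{opt}_a x(s,a).$$
The map $T$ is monotone and commutes with adding constants, so it is nonexpansive. Moreover, $x_k/k\to g$, see e.g. [1, App. A]. We say that *VI converges* if $x_k-kg$ has a limit.

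An action $a$ is *greedy for $x$* at $s$ if it attains the optimum in $T(x)(s)$. It is *safe* if $g(s,a)=g(s)$. A strategy is greedy or safe if all its actions are.

Put $H=\sup_k\|x_k-kg\|$. Let $\gamma$ be the least non-zero number of the form $|g(s)-g(t)|$ or $|g(s)-g(s,a)|$, with $\gamma=\infty$ if there is none. The *reduced operator* is
$$F(y)(s)=r(s)-g(s)+\operatorname{opt}_{a\text{ safe}}\,y(s,a).$$

The next three lemmas are standard in substance and are proved in Appendix A.

**Lemma 1.** *We have $g(s)=\operatorname{opt}_a g(s,a)$ and $H,1/\gamma\le2^{\mathrm{poly}}$. The map $F$ has a fixpoint $h$ such that $y_k=x_k-kg$ satisfies $\|y_k-h\|\le2^{\mathrm{poly}}$ for all $k$. For $k>2H/\gamma$, all actions greedy for $x_k$ are safe, and $y_{k+1}=F(y_k)$.*

**Lemma 2.** *Let $\sigma$ be a safe strategy of Maximizer. Then $g$ is constant on every BSCC $R$ of every pair $\pi=(\sigma,\tau)$. Suppose that for all such $\pi$ and $R$ there is $u\colon R\to\mathbb R$ with*
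$$u(s)+g(s)-\eta\le r(s)+u(s,\pi(s))\qquad\text{for all }s\in R.$$
*Then $V^\sigma\ge g-\eta$. The dual statement holds for Minimizer.*

The last lemma lets our constructions use a start vector other than zero.

**Lemma 3.** *Let $(y_k)$ be the iterates for rewards $\rho$, started from $y_0=\varphi$. Suppose that $\varphi(s,a)$ does not depend on $a$. For a constant $c$, put*
$$r(s)=c+\rho(s)+\varphi(s,a)-\varphi(s).$$
*Then VI for $r$ yields $x_k=y_k-\varphi+kc$, with the same greedy actions. The mean payoff of every pair of strategies increases by $c$.*

## III. Previous Approaches

### A. The Span Criterion

By monotonicity of $T$, every entry of $g$ lies between the least and the greatest entry of $x_{k+1}-x_k$. The span criterion therefore stops when $\operatorname{sp}(x_{k+1}-x_k)<\varepsilon$. It terminates for every $\varepsilon>0$ if $g$ is constant and VI converges.

### B. Greedy Strategies as Recommenders

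In iteration $k\ge1$, Algorithm 1 of [1] picks strategies $\sigma,\tau$ that are greedy for $x_k$. It then sets $L\gets\max(L,V^\sigma)$ and $U\gets\min(U,V^\tau)$. It stops when $U-L\le\varepsilon$ at the initial state. Algorithm 2 of [1] replaces the solution of the two MDP by local updates in them.

Termination of both rests on [1, Lemma 1], which asserts that the greedy strategies eventually are optimal. (We refer throughout to the version of April 2023.) For mean payoff, this assertion fails.

**Example 1.** Consider the following deterministic game. The last four columns show $x_k-3k$.

| State | Owner | Reward | Successors | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|---|---|---|
| $u_1$ | Max | 2 | $u_1,\ c^+$ | −1 | 2 | 1 | 2 |
| $u_2$ | Max | 2 | $u_2,\ c^-$ | −1 | −2 | −1 | −2 |
| $c^+$ | Min | 6 | $c^-,\ m$ | 3 | 0 | 3 | 0 |
| $c^-$ | Min | 0 | $c^+$ | −3 | 0 | −3 | 0 |
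| $m$ | Min | 6 | $u_1,\ u_2$ | 3 | 2 | 1 | 2 |

The columns repeat from $k=2$ on, so $g\equiv3$. For odd $k$, the self-loop is the only greedy action at $u_2$. For even $k\ge2$, it is the only one at $u_1$. From every state, Minimizer can move the play to the state that loops. Thus every recommended $\sigma$ has $V^\sigma\le2$, and Algorithm 1 of [1] does not stop for $\varepsilon<1$.

Algorithm 2 also keeps $L\le2$. Its fixpoint updates cannot raise the greatest entry of $L$. Its inflation of an end component is bounded by Minimizer's best exit under $L$. If there is no exit, it is bounded by the staying value, which then equals $V^\sigma$. △

One might hope to exclude such behaviour by assuming that all strategies induce aperiodic chains, or that VI converges. The next two sections show how little these assumptions give.

## IV. Slow: A Doubly Exponential Lower Bound

**Theorem 1.** *For every $N\ge3$ there is an SG $G_N$ with $O(N)$ states, rewards in $[0,2]\cap\frac16\mathbb Z$, and non-zero probabilities in $\{\frac13,\frac12,1\}$, such that:*

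1. *every pair of strategies induces a chain with a single BSCC, and this BSCC is aperiodic;*
2. *$g\equiv1$ and VI converges;*
3. *for all $k\le2^{2^N}$, we have $\operatorname{sp}(x_{k+1}-x_k)\ge1$, and $x_k-kg$ has distance at least $\frac12$ from its limit.*

We first give the intuition.

*a) Where does the second exponential come from?* Minima and maxima implement a counter with period about $2^N$. Its bits are represented by $0$ and by an amplitude $\alpha$. A further register halves its distance to $\alpha$ in every round. Once per period, $\alpha$ is lowered to this register, and the register is reset. So each period removes only a doubly exponentially small fraction of the amplitude.

*b) How can this survive aperiodicity?* We send all registers, one after another, through a single state. Each is sent in several copies and is read by averaging the copies. For fixed strategies, this makes the return times coprime. VI, however, uses each read at the moment when the copies agree, so the averaging loses nothing.

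### A. A Leaking Counter

Represent the field with $2^N$ elements as $\mathbb F_2[\omega]$, where $\omega$ is a root of a primitive polynomial. Put $P=2^N-1$ and $\xi_t=\omega^{t+1}$. Then $\xi_t=1$ exactly when $t\equiv P-1\pmod P$.

In the basis $1,\omega,\dots,\omega^{N-1}$, each bit of $\xi_{t+1}$ is a bit of $\xi_t$ or the exclusive or of two of them. A *literal* is a bit or its negation. So the next truth value of a literal $\ell$ is a disjunction of at most two conjunctions of literals. Let $\mathcal C_\ell$ be the set of these conjunctions. Let $Z$ be the set of the $N$ literals that are false in the element $1$.

We use real registers $\alpha$, $\beta$, and one for each literal. Initially $\alpha=1$, $\beta=0$, and each literal holds its truth value in $\xi_0$. One *round* performs the simultaneous updates
$$
\begin{aligned}
\ell&\gets\max_{C\in\mathcal C_\ell}\ \min\big(\alpha,\ \min_{\ell'\in C}\ell'\big),\\
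\beta&\gets\max_{\ell\in Z}\ \min\big(\alpha,\ \ell,\ \tfrac{\alpha+\beta}2\big),\\
\alpha&\gets\max\Big(\min\big(\alpha,\tfrac{\alpha+\beta}2\big),\ \max_{\ell\in Z}\min(\alpha,\ell)\Big).
\end{aligned}\tag{2}
$$

**Lemma 4.** *After $t$ rounds, $\alpha_t=(1-2^{-P})^{\lfloor t/P\rfloor}$. All registers are non-negative and tend to $0$.*

*Proof.* We maintain the following invariant: $0\le\beta_t<\alpha_t$, literals false in $\xi_t$ hold $0$, and literals true in $\xi_t$ hold at least $\alpha_t$.

Under the invariant, the literals true in $\xi_{t+1}$ receive $\alpha_t$, and the others receive $0$. If $\xi_t\ne1$, some literal of $Z$ is true, so $\alpha$ is unchanged and $\beta$ becomes $(\alpha+\beta)/2$. If $\xi_t=1$, then $\alpha$ becomes $(\alpha+\beta)/2$ and $\beta$ becomes $0$. The invariant is preserved in both cases.

Each period starts with $\beta=0$. After its first $P-1$ rounds we have $\alpha-\beta=2^{-(P-1)}\alpha$. Its last round thus multiplies $\alpha$ by $1-2^{-P}$. ∎

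### B. Passing Everything Through One State

Put $B=4N+12$ and $\Lambda=2B+2$. A *frame* has positions $0,\dots,\Lambda-1$, taken modulo $\Lambda$. It stores the registers as follows:

- $\alpha$ is stored at all positions of the three *markers* $M_1=\{0,1\}$, $M_2=\{4,6,9\}$ and $M_3=\{B-1,B\}$;
- $\beta$ is stored at position $2$;
- the $2N$ literals are stored at the pairs $\{11,12\},\dots,\{4N+9,4N+10\}$.

All other positions are *blank* and store $0$. The markers reveal whether a frame is read at the right moment.

**Lemma 5.** *If $c\not\equiv0\pmod\Lambda$, then one of $M_1+c$, $M_2+c$, $M_3+c$ consists of blank positions.*

*Proof.* We may assume $-B\le c\le B+1$. The sets $M_2+1=\{5,7,10\}$ and $M_2-1=\{3,5,8\}$ are blank. For $c\ge2$, the set $M_3+c$ lies in the blank interval $[B+1,2B+1]$. For $c\le-2$, the set $M_1+c$ lies in this interval modulo $\Lambda$. ∎

Every update in (2) is a maximum of minima. For each non-blank position $i$ and each minimum in the update of the register stored there, we create a *term* $(i,\mathcal Q)$. Here $\mathcal Q$ lists the arguments of the minimum as sets of positions:

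- for $\alpha$, it lists all three markers;
- for a literal, it lists the corresponding pair;
- for $(\alpha+\beta)/2$, it lists $\{1,2\}$.

Averaging a frame over a listed set gives the corresponding argument. Every term lists the three markers, and there are $O(N)$ terms.

The game $G_N$ has the following states:

- The *hub* $d_0$ belongs to Maximizer, who may move to any term.
- A term $(i,\mathcal Q)$ belongs to Minimizer. For any $Q\in\mathcal Q$, she may move to the *probe* $D=\{\Lambda+i-q: q\in Q\}$.
- A probe $D$ moves to $d_{j-3}$ for a uniformly random $j\in D$.
- For $1\le j\le\Lambda+B-3$, the state $d_j$ moves to $d_{j-1}$.

Each probe is a translate of $\{0,1\}$ or $\{0,3,5\}$ inside $[\Lambda-B,\Lambda+B]$. Hence there are $O(N)$ states.

Next we define the signal that the hub should produce. Write $k\in\mathbb Z$ as $k=3+(t-1)\Lambda+i$ with $0\le i<\Lambda$, and call $i$ the *position of $k$*. Let $w_k$ be the content of position $i$ after $t$ rounds if $t\ge0$, and let $w_k=0$ otherwise. In particular, $w_0=w_1=w_2=0$.

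Put $\varphi(d_j)=w_{-j}$, and put $\varphi=0$ on terms and probes. Only the hub and the terms have a choice, and $\varphi$ vanishes on their successors. We can thus define the rewards by Lemma 3, with $\rho=0$ and $c=1$. Since $\varphi$ takes values in $\{0,1\}$, the rewards are as claimed. Let $y_k=x_k+\varphi-k$ be the iterates without rewards.

**Lemma 6.** *For all $k\ge0$ and all $j$, we have $y_k(d_j)=w_{k-j}$.*

*Proof.* We use induction on $k$, where only the hub needs an argument. For $k\le2$ we have $y_k(d_0)=0$, because $\varphi$ vanishes on the hub, the terms and the probes. For $k\ge3$, three steps of the iteration and the induction hypothesis give
$$y_k(d_0)=\max_{(i,\mathcal Q)}\ \min_{Q\in\mathcal Q}\ \frac1{|Q|}\sum_{q\in Q}w_{k-\Lambda-i+q}.$$

Let $i'$ be the position of $k$. The index $k-\Lambda-i+q$ has position $q+(i'-i)$. If $i\ne i'$, Lemma 5 shows that one marker is read entirely at blank positions. Since $w\ge0$, such a term evaluates to $0$.

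The terms with $i=i'$ read the previous frame at the intended positions. So the maximum is $0$ if $i'$ is blank, and it is the result of (2) otherwise. ∎

*Proof of Theorem 1.* Every play reaches the hub, so every pair of strategies has a single BSCC. The pair selects one term and one probe $D$ of that term. The possible first return times to the hub are exactly the elements of $D$. Their greatest common divisor is $1$, which proves item 1.

By Lemmas 4 and 6, $y_k\to0$ on the states $d_j$, and hence on probes and terms. So $x_k-k\to-\varphi$, which proves item 2.

Let $k\le2^{2^N}=2^{P+1}$. The times up to $k+1$ lie in frames $t\le k+1$. For these frames with $t\ge0$, since $P\ge7$,
$$\alpha_t\ge1-\frac tP\,2^{-P}\ge\frac12 .$$
Among the $\Lambda$ times ending at $k+1$, one has position $0$ and one has position $B+1$, both in frames $t\ge0$. At the first, $w$ rises by at least $\frac12$. At the second, it falls by at least $\frac12$. By Lemma 6, both changes are entries of $y_{k+1}-y_k$, so the span is at least $1$. Likewise, some $y_k(d_j)$ is the content of a marker, so $\|y_k\|\ge\frac12$. ∎

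**Remark 1.** Replace the last update in (2) by $\alpha\gets\alpha$. Then item 1 still holds, and the span is at least $1$ forever. So the convergence theorem for aperiodic MDP with one recurrent class does not extend to SG.

## V. Never Slower: A Matching Upper Bound

**Theorem 2.** *For every SG with $n$ states there is a periodic sequence $(z_k)$, of period at most $\binom n{\lfloor n/2\rfloor}$, such that for all $0<\varepsilon\le\frac12$,*
$$\|x_k-kg-z_k\|\le\varepsilon\qquad\text{whenever}\qquad k\ge2^{16^n\cdot\mathrm{poly}}\cdot\log_2(1/\varepsilon).$$

The existence of $(z_k)$ and the bound on its period are known [13]–[15]. The rate is new, and it follows from two lemmas. The first says that a point that almost returns is close to a periodic point.

**Lemma 7.** *There is an integer $C\le2^{\mathrm{poly}}$ such that for all $m\ge1$ and all $y$ the following holds. If $\|F^m(y)-y\|<C^{-m}$, then $F^m$ has a fixpoint within distance $C^m\|F^m(y)-y\|$ of $y$.*

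The proof is in Appendix B. By the pigeonhole principle, a bounded orbit does almost return. However, this alone is circular. A closer return comes with a longer return time $m$, and Lemma 7 then requires a return that is closer still. The second lemma bounds the return time independently of the precision. Put $m_0=2^{2n+1}$.

**Lemma 8.** *Let $E\colon\mathbb R^n\to\mathbb R^n$ be nonexpansive, with a fixpoint within distance $R$ of $y$. For every integer $K\ge1$, there are $k\le(32K)^{4n^2}$ and $1\le m\le m_0$ such that*
$$\|E^{k+m}(y)-E^k(y)\|\le R/K.$$

*Proof sketch.* On an orbit that almost closes up, $E$ is almost an isometry. On an exact cycle, Lemmens and Scheutzow [15] label each point by the coordinates in which it is extremal, and show that the labels are distinct. We replace extremality by a numerical slack. At one of $4n$ scales, half of the points have no ambiguous slack, and their labels are again distinct. The full proof is in Appendix C. ∎

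*Proof of Theorem 2.* By [15], the periodic points of a monotone map on $\mathbb R^n$ that commutes with adding constants have period at most $\binom n{\lfloor n/2\rfloor}\le m_0$. So the periodic points of $F$ form a closed set, which contains $h$. Let $d(y)$ be the distance from $y$ to this set. Then $d(F(y))\le d(y)$.

By Lemma 1, the vectors $y_k=x_k-kg$ form an orbit of $F$ from some $k_0\le2^{\mathrm{poly}}$ on. After enlarging $C$, we have $\|y_k-h\|\le C$ for all $k$. Put $K=2C^{m_0^2+1}$.

Let $y$ be a point of this orbit, and let $m$ be the period of a nearest periodic point. Apply Lemma 8 to $E=F^m$ with $R=d(y)$. Within $m_0(32K)^{4n^2}$ steps of $F$, the orbit reaches a point $y'$ such that, for some $1\le m'\le m_0$,
$$\|F^{mm'}(y')-y'\|\le d(y)/K<C^{-m_0^2}.$$
Lemma 7 gives $d(y')\le C^{m_0^2}d(y)/K\le d(y)/2$. Thus $d(y_k)$ halves at least once in every $m_0(32K)^{4n^2}\le2^{16^n\cdot\mathrm{poly}}$ steps.

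Let $p=m_0!$, so that $F^p$ fixes every periodic point. For $k\ge k_0$, all points $y_{k+jp}$ with $j\ge0$ lie within $d(y_k)$ of a periodic point nearest to $y_k$. Since $d(y_k)\to0$, the sequence $(y_{k+jp})_j$ is Cauchy. Its limit $z_k$ satisfies $\|y_k-z_k\|\le2d(y_k)$. Finally, $z_{k+1}=F(z_k)$ and $z_{k+p}=z_k$, so $(z_k)$ is a periodic orbit of $F$. ∎

We can now determine the running time of the recommender criterion on games where VI converges.

**Corollary 1.** *If VI converges, all strategies greedy for $x_k$ are optimal once $k\ge2^{16^n\cdot\mathrm{poly}}$. Conversely, there are SG with $O(N)$ states, size polynomial in $N$ and rewards in $[0,2]$ on which VI converges, but for all $1\le k\le2^{2^N}$ every greedy strategy of Maximizer loses $\Omega(1/N)$ at the initial state.*

The second part attaches the two loops of Example 1 to $G_N$. See Appendix D.

## VI. Undecidable: Will It Ever Stop?

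Theorem 2 lets us approximate the limit cycle to any precision. But a stopping criterion may depend on a comparison that is tied in the limit. Such a comparison can encode the halting problem.

**Theorem 3.**

1. *There is a fixed MDP for which it is undecidable, given non-negative rational rewards, whether an optimal strategy is greedy for some $x_k$ with $k\ge1$. The same holds for termination of Algorithm 1 of [1] with $\varepsilon=\frac14$, under any rule for breaking ties.*
2. *There is a fixed SG for which it is undecidable, given non-negative rational rewards with constant $g$, whether the span criterion with $\varepsilon=1$ terminates.*

*Proof sketch.* Differences between pairs of states simulate a counter machine, at a scale that shrinks in every step. For the first part, we tune the loop of $u_1$ in Example 1 so that in even iterations the output of the machine decides between looping and leaving. For the second part, the output slightly reduces the amplitude of a two-state cycle. The full proof is in Appendix E. ∎

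In particular, no computable function of the input bounds the running time of either criterion on the inputs where it terminates.

## VII. Looking Back: A Criterion That Always Stops

Both criteria inspect only the most recent iteration. In Example 1, each of $u_1$ and $u_2$ finds its correct action again and again, but never at the same time as the other. We therefore let every state choose its own moment. A state of Maximizer takes the action it used when it was furthest above its linear trend. States with the same value must measure this against the same trend.

### A. Algorithm

For the window $k,\dots,2k$, put $\hat g=(x_{2k}-x_k)/k$. Given a tolerance $\vartheta\ge0$, let $\lambda^-(s)$ and $\lambda^+(s)$ be the least and the greatest $\hat g(t)$ with $|\hat g(t)-\hat g(s)|\le\vartheta$.

**Definition 1.** At a state $s$ of Maximizer, choose $j\in\{k+1,\dots,2k\}$ maximizing $x_j(s)-j\lambda^-(s)$. At a state of Minimizer, choose $j$ in the same range minimizing $x_j(s)-j\lambda^+(s)$. The *look-back strategies* for $(k,\vartheta)$ play at $s$ an action that is greedy for $x_{j-1}$.

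> **Algorithm LB** (input: SG $G$, initial state $s_0$, precision $\varepsilon\ge0$)
>
> 1. Set $L\gets-\infty$, $U\gets\infty$ and $k\gets1$.
> 2. Continue VI up to $x_{2k}$ and compute $\hat g$.
> 3. For each $\vartheta\in\{|\hat g(s)-\hat g(t)|:s,t\in S\}$, compute look-back strategies $\sigma,\tau$ for $(k,\vartheta)$. Set $L\gets\max(L,V^\sigma)$ and $U\gets\min(U,V^\tau)$.
> 4. If $U(s_0)-L(s_0)\le\varepsilon$, return $(L,U)$. Otherwise set $k\gets2k$ and go to step 2.

The evaluation in step 3 is that of [1]. It solves $O(n^2)$ MDP each time the number of iterations doubles. The window need not be stored, since it can be recomputed from $x_k$ once $\hat g$ is known.

### B. Correctness and Termination

**Theorem 4.** *On every SG, Algorithm LB maintains $L\le g\le U$. After a pass with $k>8H/\gamma$, we have $U-L\le4H/k$ at all states. Consequently, for $\varepsilon>0$ it stops after $O(1+H/\min(\varepsilon,\gamma))$ iterations of VI. For every $\varepsilon\ge0$, it stops after at most $2^{\mathrm{poly}}$ iterations.*

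*Proof.* *Correctness* follows from (1).

*Termination.* Let $k>8H/\gamma$. We have $\|\hat g-g\|\le2H/k$. So states with equal values have estimates at distance at most $4H/k$. States with different values have estimates at distance at least $\gamma-4H/k>4H/k$. Hence one of the tolerances in step 3 satisfies
$$|\hat g(s)-\hat g(t)|\le\vartheta\iff g(s)=g(t).\tag{3}$$

Let $\sigma$ be the look-back strategy of Maximizer for this tolerance. It is safe by Lemma 1. Let $R$ be a BSCC of any pair $\pi=(\sigma,\tau)$. By Lemma 2, $g$ is constant on $R$. By (3), $\lambda^-$ takes a single value $\lambda$ on $R$, and
$$g(s)-2H/k\le\lambda\le\hat g(s)\qquad\text{for all }s\in R.$$

For $s\in R$, define
$$u(s)=\max_{k\le j\le2k}\big(x_j(s)-j\lambda\big).$$
Since $\lambda\le\hat g(s)$, the entry for $j=2k$ is at least the entry for $j=k$. So the maximum is attained at some $j>k$. At states of Maximizer we take the $j$ of Definition 1. Then
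$$x_j(s)\le r(s)+x_{j-1}(s,\pi(s)).$$
Indeed, this is an equality at states of Maximizer, and it holds for every action at states of Minimizer. All successors under $\pi$ lie in $R$, where $x_{j-1}\le u+(j-1)\lambda$. Therefore
$$u(s)+\lambda\le r(s)+u(s,\pi(s)).$$

Lemma 2 yields $V^\sigma\ge g-2H/k$. The argument for Minimizer is dual, so $U-L\le4H/k$. Finally, $H$ and $1/\gamma$ are at most $2^{\mathrm{poly}}$. So for $k\ge2^{\mathrm{poly}}$ both strategies are close enough to $g$ to be optimal, and $L=U$. ∎

**Remark 2.** The single tolerance $\vartheta=k^{-1/2}$ satisfies (3) for all large $k$. The corresponding strategies are thus optimal from some point on. They form a stable recommender in the sense of [1] and can replace the greedy strategies in that framework.

On the games $G_N$ we have $H\le1$ and $\gamma=\infty$. There, Algorithm LB stops after $O(1/\varepsilon)$ iterations for $\varepsilon\le1$, independently of $N$.

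## VIII. Discussion

### A. Relationship to [1]

Our results contradict Lemma 1 of [1] for mean payoff, together with the claims on termination and running time derived from it. They do not affect the soundness of the bounds, the reduction to an abstract recommender, or the other objectives. Nor do they conflict with the convergence of $x_k/k$, whose error is at most $H/k$. Theorem 4 shows that, for $k>8H/\gamma$, this accuracy can be certified up to a constant factor.

### B. Damping

The *aperiodicity transformation* [2, Sec. 8.5.4] lets every action stay in place with probability $\frac12$. It preserves the mean payoff of every pair of strategies. As its name suggests, it is usually applied only to remove periodic chains. For SG, it improves the worst case by an exponential even if no chain is periodic.

**Proposition 1.** *If $\delta(s,a,s)\ge\frac12$ for all $s$ and $a$, then VI converges. Moreover, Theorem 2 and the first part of Corollary 1 hold with $2^{\mathrm{poly}}$ in place of $2^{16^n\cdot\mathrm{poly}}$.*

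*Proof.* Here $F(y)=\frac12(y+\tilde F(y))$, where $\tilde F=2F-\mathrm{id}$ is nonexpansive and has the same fixpoints as $F$. By [22], if $\tilde F$ preserves a convex set of diameter $\Delta$, then $j$ steps of $F$ from this set reach a point $y$ with $\|\tilde F(y)-y\|\le2\Delta/\sqrt{\pi j}$.

Take $k_0$ and $C$ as in the proof of Theorem 2. For $k\ge k_0$, let $d\le C$ be the distance from $y_k$ to a nearest fixpoint. We use the ball of radius $d$ around this fixpoint. After $16C^4$ further steps, we have $\|F(y)-y\|\le d/(2C^2)$. By Lemma 7 with $m=1$, the distance to the fixpoints has halved. The rest of both proofs is unchanged. ∎

Damping is thus a second way to repair the recommender criterion, if one is willing to change the iterates.

## IX. Conclusion

We have shown that classical VI on SG with mean payoff converges on a doubly exponential time scale in the worst case, and that this bound is tight. Termination of the span criterion and of the criterion based on greedy strategies is undecidable. Nevertheless, the same iterates yield optimal strategies after exponentially many steps, provided that each state may look back to a different iteration.

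Several questions remain open. We have not determined the base of the inner exponential. The chains of $G_N$ have transient states, and we do not know whether the lower bound persists if all chains must be irreducible. We also do not know whether termination of the span criterion is decidable on MDP.

## Appendix A. Properties of Mean Payoff

*Proof of Lemma 1.* Kohlberg's theorem [13] states that a piecewise affine nonexpansive map, such as $T$, admits vectors $h,g'$ with $T(h+tg')=h+(t+1)g'$ for all $t\ge0$. Nonexpansiveness gives $\|x_k-kg'-h\|\le\|h\|$. So $g'=g$ and $H\le2\|h\|$.

At a state $s$ of Maximizer, the affine functions $t\mapsto r(s)+h(s,a)+t\,g(s,a)$ have maximum $h(s)+(t+1)g(s)$ on $t\ge0$. Hence all actions satisfy
$$g(s,a)\le g(s),\qquad r(s)+h(s,a)\le h(s)+g(s),$$
and one action $a_s$ satisfies both with equality. At states of Minimizer, the inequalities are reversed. This gives $g(s)=\operatorname{opt}_a g(s,a)$ and $F(h)=h$.

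Conversely, for fixed actions $a_s$, these linear constraints on $h$ imply Kohlberg's identity. Since $g$ has polynomial bit size, we can choose $h$ of polynomial bit size. This proves the bounds on $H$ and $\|y_k-h\|$. The bound on $1/\gamma$ also follows from the bit size of $g$.

Finally, $|x_k(s,a)-k\,g(s,a)|\le H$. If $k\gamma>2H$, every unsafe action is thus strictly worse for its owner than every safe one. Then $x_{k+1}(s)=r(s)+kg(s)+\operatorname{opt}_{a\text{ safe}}y_k(s,a)$, as required. ∎

*Proof of Lemma 2.* Since $\sigma$ is safe, $g(s)\le g(s,\pi(s))$ at every state. So the states of a BSCC $R$ at which $g$ is greatest form a closed set, and $g$ is constant on $R$.

Average the assumed inequality over the stationary distribution of $R$. The terms with $u$ cancel, so the mean payoff in $R$ is at least $g-\eta$ there. The expectation of $g$ does not decrease along the chain, and the chain reaches a BSCC almost surely. Hence the mean payoff from any $s$ is at least $g(s)-\eta$. Taking for $\tau$ an optimal reply to $\sigma$ proves the claim. ∎

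*Proof of Lemma 3.* The identity for $x_k$ follows by induction, because $\varphi(s,a)$ can be moved out of $\operatorname{opt}_a$. For the same reason, the greedy actions agree. The term $\varphi(s,a)-\varphi(s)$ has mean zero under every stationary distribution. ∎

## Appendix B. Proof of Lemma 7

We use the following sensitivity theorem [23]. Let $A$ be an integer matrix with $n$ columns whose subdeterminants have absolute value at most $\Delta$. If $Ay\le b'$ and the system $Az\le b$ is feasible, then it has a solution with $\|z-y\|\le n\Delta\|b-b'\|$.

Let $Q\le2^{\mathrm{poly}}$ be a common denominator of the probabilities and the entries of $r-g$, chosen with $Q\ge\|r-g\|$. In each of the $m$ applications of $F$ to $y$, fix an optimal action at every state. The points $z$ for which all these choices are optimal form a polyhedron $\mathcal P$, which contains $y$. On $\mathcal P$, each $F^j$ with $j\le m$ is affine. Its matrix is stochastic, its offset has norm at most $jQ$, and all denominators divide $Q^j$.

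Consider the linear program
$$\text{minimize } t\quad\text{subject to}\quad z\in\mathcal P,\quad -t\le F^m(z)-z\le t.$$
After multiplication by $Q^m$, its coefficients and right-hand sides are integers of absolute value at most $2mQ^{m+1}$. It has $n+1$ variables, so all subdeterminants are bounded by
$$\Delta=(n+1)!\,(2mQ^{m+1})^{n+1}.$$
By Cramer's rule, its optimum is $0$ or at least $1/\Delta$.

Choose $C\le2^{\mathrm{poly}}$ such that $C^m\ge n\Delta Q^m$ for all $m\ge1$. Let $e=\|F^m(y)-y\|<C^{-m}$. Then the optimum is $0$, so the system with $t=0$ is feasible. The point $y$ violates its constraints by at most $Q^me$. The sensitivity theorem gives a solution within distance $n\Delta Q^me\le C^me$ of $y$. This solution is a fixpoint of $F^m$. ∎

## Appendix C. Proof of Lemma 8

The case $R=0$ is trivial, and by rescaling we may assume $R=1$. Put $\kappa=1/K$, $\eta=(\kappa/16)^{4n}$ and $y_k=E^k(y)$.

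*Closing the orbit.* The orbit stays in a cube of side $2$, which is covered by $(2/\eta)^n\le(32K)^{4n^2}$ cubes of side $\eta$. So there are $a\ge0$ and $p\ge1$ with
$$a+p\le(32K)^{4n^2},\qquad\|y_{a+p}-y_a\|\le\eta.$$
If $p\le m_0$, we are done. Assume $p>m_0$, and put $w_k=y_{a+(k\bmod p)}$ for $k\in\mathbb Z$.

We have $w_{k+1}=E(w_k)$, except for an error of at most $\eta$ when $k\equiv-1\pmod p$. When two indices advance by $c$ steps with $0\le c<p$, each meets this exception at most once. Therefore
$$\|w_{k+c}-w_{l+c}\|\le\|w_k-w_l\|+2\eta,$$
and by periodicity this holds for all integers $c$.

Define $D(m)=\max_k\|w_{k+m}-w_k\|$. This function is even, periodic, subadditive and at most $2$. Moreover,
$$\|w_{k+m}-w_k\|\ge D(m)-2\eta\qquad\text{for all }k,m.\tag{4}$$

If $D(m)\le\kappa$ for some $1\le m\le m_0$, then $\|y_{a+m}-y_a\|=\|w_m-w_0\|\le\kappa$ and we are done. So assume that $D(q)>\kappa$ whenever $1\le|q|\le m_0$. We derive a contradiction.

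*Slacks.* Let $I$ be the set of the $2n$ linear forms $x\mapsto\pm x(i)$, so that $\|x\|=\max_{f\in I}f(x)$. For $f\in I$, define the *slack*
$$e_f(k)=\min_{1\le|q|\le m_0}\big(D(q)-f(w_k-w_{k-q})\big)\ \ge0.$$

We claim that for all $0<\nu\le1$ and all distinct $k,l\in\{0,\dots,m_0\}$, there is $f\in I$ with
$$e_f(l)\le2\nu+2\eta\qquad\text{and}\qquad e_f(k)\ge\nu\kappa/2-2\eta.\tag{5}$$

To prove this, put $d=l-k$. Choose $m\in\mathbb Z$ maximizing the periodic function
$$\Psi(m)=(1+\nu)D(m)-D(m-d).$$
From $\Psi(m)\ge\Psi(d)\ge D(d)$ and $D\le2$, we obtain $D(m)-D(m-d)\ge D(d)-2\nu$. By (4), there is $f\in I$ with $f(w_{k+m}-w_k)\ge D(m)-2\eta$. Then
$$
\begin{aligned}
f(w_l-w_k)&=f(w_{k+m}-w_k)-f(w_{k+m}-w_l)\\
&\ge D(m)-2\eta-D(m-d)\\
&\ge D(d)-2\nu-2\eta .
\end{aligned}
$$
This gives the first inequality of (5).

Now let $q$ attain the minimum $e=e_f(k)$. Then
$$D(m+q)\ge f(w_{k+m}-w_{k-q})\ge D(m)-2\eta+D(q)-e.$$
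Also $D(m+q-d)\le D(m-d)+D(q)$. Hence
$$0\ge\Psi(m+q)-\Psi(m)\ge\nu D(q)-(1+\nu)(e+2\eta).$$
Since $D(q)>\kappa$ and $\nu\le1$, the second inequality of (5) follows.

*Choosing a scale.* For $0\le j<4n$, put $\nu_j=(\kappa/16)^j$ and $J_j=[\nu_j\kappa/4,\ 3\nu_j]$. These $4n$ intervals are pairwise disjoint. Since $\eta\le\nu_j\kappa/16$, applying (5) with $\nu=\nu_j$ gives a form $f$ with
$$e_f(l)\le3\nu_j\qquad\text{and}\qquad e_f(k)\ge\nu_j\kappa/4.\tag{6}$$

Each index $k$ has $2n$ slacks, so its slacks miss at least half of the intervals. By averaging, some $J_j$ contains no slack of at least $(m_0+1)/2>4^n$ of the indices $0,\dots,m_0$. Label each of these indices $k$ by the set
$$\{f\in I: e_f(k)>3\nu_j\}.$$

For two distinct such indices $k,l$, take $f$ as in (6). It is not in the label of $l$. It is in the label of $k$, because $e_f(k)\notin J_j$. So the labels are more than $4^n$ distinct subsets of a set with $2n$ elements, which is impossible. ∎

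## Appendix D. Proof of Corollary 1

*Upper bound.* If VI converges, the sequence $(z_k)$ of Theorem 2 is constant. Let $\eta=2^{-\mathrm{poly}}$ be small enough that strategies within $\eta$ of $g$ are optimal. For $k\ge2^{16^n\cdot\mathrm{poly}}$, greedy strategies are safe and $\|x_{k+1}-x_k-g\|\le\eta$. If $\sigma$ is greedy for $x_k$ and $\pi=(\sigma,\tau)$, then
$$x_k(s)+g(s)-\eta\le x_{k+1}(s)\le r(s)+x_k(s,\pi(s)).$$
Lemma 2 with $u=x_k$ shows that $\sigma$ is optimal. The argument for Minimizer is dual.

*Lower bound.* We add five states to $G_N$:

- $e_1$ moves to $d_0$, and $e_2$ moves to $d_{B+1}$;
- for $i=1,2$, Maximizer's state $u_i$ may loop or move to $e_i$;
- the initial state moves to $u_1$ or $u_2$ with probability $\frac12$ each.

Put $\varphi=1$ on the new states. Let $\zeta=1/(4\Lambda)$, put $\rho(u_i)=-\zeta$, and put $\rho=0$ elsewhere. Define the rewards by Lemma 3 with $c=1$.

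For $k\ge1$, we have $y_k(e_1)=w_{k-1}$ and $y_k(e_2)=w_{k-B-2}$. Since $y_0(u_i)=y_0(e_i)=1$, we also have
$$y_k(u_i)=\max_{0\le j<k}\big(y_j(e_i)-(k-j)\zeta\big).$$
In particular, $y_k(u_i)\to-\zeta$. So VI converges, and $g\equiv1$.

Let $1\le k\le2^{2^N}$. There is $j$ with $k-\Lambda\le j<k$ and $y_j(e_i)\ge\frac12$. Indeed, we can take $j=0$ if $k\le\Lambda$, and otherwise a time at which $e_i$ holds a marker. Thus $y_k(u_i)\ge\frac14$ for both $i$.

The positions of $k-1$ and $k-B-2$ differ by $\Lambda/2$, so one of them is blank. For the corresponding $i$ we have $y_k(e_i)=0$, and only the loop is greedy at $u_i$. Every greedy strategy therefore loses at least $\zeta/2$ at the initial state. ∎

## Appendix E. Proof of Theorem 3

*Counter machines as recurrences.* Fix a two-counter machine for which halting is undecidable, given the initial counter values [24]. Its instructions are increments, a halt instruction, and tests. A test branches on whether a counter is zero and decrements it if it is not.

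We use the following coordinates: the two counters, an indicator $e_\ell$ for each instruction $\ell$, coordinates $z_\ell$ and $\bar e_\ell$ for each test $\ell$, and coordinates $\mathsf{one}$ and $\mathsf{out}$. In one step, every coordinate becomes the positive part of the following linear form:

- for $\mathsf{one}$, the form is $\mathsf{one}$, and for $\mathsf{out}$, it is $2e_{\mathrm{halt}}$;
- for a test $\ell$ of counter $c$, the form for $z_\ell$ is $e_\ell-c$, and the form for $\bar e_\ell$ is $e_\ell$;
- for a counter $c$, it is $c$, plus $e_\ell$ for each increment $\ell$ of $c$, minus $\bar e_\ell-z_\ell$ for each test $\ell$ of $c$;
- for $e_{\ell'}$, it is a sum over the transitions into $\ell'$. An increment $\ell$ contributes $e_\ell$. The zero branch of a test $\ell$ contributes $z_\ell$, and its other branch contributes $\bar e_\ell-z_\ell$.

Initially the counters hold the input, $\mathsf{one}$ and the indicator of the first instruction are $1$, and all other coordinates are $0$. The recurrence then executes an increment in one step and a test in two.

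It has the form $v_{t+1}=\max(Wv_t,0)$ for a fixed integer matrix $W$. Since it commutes with positive scaling, we may scale $v_0$ so that its entries lie in $[0,1]$. At all times, $v_t(\mathsf{out})$ is $0$ or $2v_t(\mathsf{one})>0$. The second case occurs for some $t$ if and only if the machine halts.

*The common part.* Let $K=2\max_i\sum_j|W_{ij}|$. We use an absorbing state $o$ and, for every coordinate $i$, states $a_i^+,a_i^-,b_i^+,b_i^-$.

The state $a_i^+$ has a single action. With probability $|W_{ij}|/K$, it moves to $b_j^+$ if $W_{ij}>0$ and to $b_j^-$ if $W_{ij}<0$. The remaining probability, at least $\frac12$, goes to $o$. The state $a_i^-$ is defined in the same way, with $b^+$ and $b^-$ exchanged.

Below we describe iterates $y_k$ for rewards $\rho$ and a start vector $\varphi$. Both are $0$ unless specified. The vector $\varphi$ will vanish on all successors of states with a choice. Lemma 3 with $c=4$ then transfers the conclusions to VI from zero with non-negative rewards. Only these rewards depend on the input.

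*Part 1.* All states belong to Maximizer. At $b_i^+$ he may move to $a_i^+$ or to $a_i^-$. The state $b_i^-$ moves to $a_i^-$. Put $\varphi(b_i^+)=v_0(i)$.

The iterates at these states stay in $[0,1]$. Using $\max(p,q)-q=\max(p-q,0)$, induction gives
$$y_{2t}(b_i^+)-y_{2t}(b_i^-)=K^{-t}v_t(i),\qquad y_{2t+1}(b_i^\pm)=0.$$

Add three states $f,f',f''$:

- $f$ moves uniformly to $b^-_{\mathsf{out}}$ or $b^+_{\mathsf{one}}$;
- $f'$ moves uniformly to $b^+_{\mathsf{out}}$ or $b^-_{\mathsf{one}}$;
- $f''$ moves to $f'$.

Then $y_k(f)=0$ for even $k$, and $y_k(f'')=0$ for odd $k$. The numbers $q_t=y_{2t+1}(f)$ and $p_t=y_{2t+2}(f'')$ lie in $[0,1]$, and
$$p_t-q_t=\tfrac12K^{-t}\big(v_t(\mathsf{out})-v_t(\mathsf{one})\big)\ne0.$$

Finally, add the following states:

- a cycle $c^+\to c^-\to c^+$ with $\rho(c^\pm)=\pm3$;
- a state $u_1$ with $\rho=-1$, which may loop or *exit* uniformly to $c^+$, $f$, $f''$;
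- a state $u_2$ with $\rho=-1$, which may loop or exit to $c^-$;
- an initial state, which moves uniformly to $u_1$ or $u_2$.

The only possible BSCCs are $\{o\}$ and $\{c^+,c^-\}$, with mean payoff $0$, and the two loops, with mean payoff $-1$. So a strategy is optimal if it takes both exits. Otherwise it loses at least $\frac12$ at the initial state.

We have $y_k(c^\pm)=\pm3$ for odd $k$, and $y_k(c^\pm)=0$ for even $k$. As in Example 1, only the loop is greedy at $u_2$ for odd $k$, and only the exit is greedy for even $k\ge2$.

At $u_1$, we show by induction that $y_{2t+1}(u_1)\le0$. This holds for $t=0$, where the iterate is $-1$. The exit has value $y_{2t+1}(u_1,\text{exit})=1+q_t/3$, so it is the only greedy action in iteration $2t+1$. Consequently,
$$y_{2t+2}(u_1)=q_t/3,\qquad y_{2t+2}(u_1,\text{exit})=p_t/3.$$
It follows that $y_{2t+3}(u_1)\le-\frac23$, which completes the induction.

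In iteration $2t+2$, the unique greedy action at $u_1$ is thus the exit if $p_t>q_t$, and the loop otherwise. If the machine halts, there is therefore an iteration in which all greedy strategies are optimal. If it does not halt, all greedy strategies in all iterations $k\ge1$ lose at least $\frac12$ at the initial state.

On this MDP, Algorithm 1 of [1] has $U=g$ from the first iteration on. So with $\varepsilon=\frac14$, it terminates if and only if the machine halts.

*Part 2.* We start again from the common part. At $b_i^+$, Maximizer may move to $a_i^+$ or to $o$. At $b_i^-$, Minimizer may move to $a_i^-$ or to $o$. Put $\varphi(b_i^\pm)=\pm v_0(i)$. Induction gives
$$y_{2t}(b_i^\pm)=\pm K^{-t}v_t(i),\qquad y_{2t+1}(b_i^\pm)=0.$$
These numbers have absolute value at most $2^{-t}$.

Add a path $f''\to f'\to b^+_{\mathsf{out}}$. Also add the cycle $c^+\to c^-\to c^+$ with $\rho(c^\pm)=\pm3$, and allow Maximizer to move from $c^-$ to $f''$ instead of $c^+$. Then
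$$y_{k+2}(c^+)=\max\big(y_k(c^+),\,y_k(f'')\big),\qquad y_k(c^-)=y_{k+1}(c^+)-3.$$

So $y_k(c^+)=3$ for odd $k$. Along even $k$, it is non-decreasing from $0$ to a limit $\mu\in[0,1]$. We have $\mu>0$ if and only if the machine halts. The iterates at all states other than $c^\pm$ tend to $0$. In particular, $(y_k)$ is bounded, so $g$ is constant.

If the machine does not halt, $y_{k+1}-y_k$ always has the entries $3$ and $-3$, and its span is at least $6$. If the machine halts, the span tends to $6-2\mu<6$. So the span criterion with $\varepsilon=6$ terminates if and only if the machine halts. Dividing all rewards by $6$ gives the statement for $\varepsilon=1$. ∎
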